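\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\yav}{y^{\rm av}}

\title{Explicit Digital PID Passivity-based Control of Exactly Sampled Averaged Power Converters: Global Stability for All Gains and Sampling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PID passivity-based control (PID-PBC) stabilizes power converters for all positive gains, but it rests on a passivity property that sampling destroys. Moreschini, He, Ortega, Lu and Li recovered global stability in discrete time after replacing the converter by its implicit midpoint model. We prove global stability, for all positive gains and all sampling times, for the continuous-time averaged converter itself, driven through a zero-order hold. Our controller uses the model and the sampled state, and it is explicit up to a projection. It keeps the duty ratio in any closed convex set that has the equilibrium input in its interior. The state converges from every initial condition if and only if the sampled linearization is stabilizable, and convergence is then exponential after a transient at most proportional to the initial error. We also give a second passive output, for converters that are asymptotically stable at every duty ratio of a compact constraint set and satisfy a steady-state dissipation condition. It uses only possibly delayed samples of the usual output, input increments and one sufficiently large constant, and it yields global exponential stability for all gains with no discretization of the plant. Finally, for an underdamped buck-boost converter and every small sampling time, we show that the midpoint law destabilizes the exactly sampled converter when the proportional gain is large.
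\end{abstract}

\section{Introduction}\label{sec1}

Power converters are commonly regulated by a processor that samples currents and voltages and holds the duty ratio until the next sample. Their large-signal control theory, in contrast, is mostly written in continuous time (CT). A central tool of that theory is PID-PBC. The averaged converter has an output for which its incremental model is passive \cite{SV,POE}, a property called \emph{shifted passivity}, and a PID driven by this output gives global stability for all positive gains \cite{HER,PIDbook}. Exponential convergence and input saturation were studied in CT, for a positive definite dissipation matrix, in \cite{ZON}.

Moreschini, He, Ortega, Lu and Li \cite{MOR} carried the design to discrete time (DT) by applying the implicit midpoint rule to both the PID and the converter. Their main result, recalled in Proposition~\ref{pro:old}, leaves four difficulties.
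\begin{enumerate}
\item[\bf(D1)] The plant in the theorem is the midpoint model, which only approximates the converter under a zero-order hold.
\item[\bf(D2)] The input is defined by a nonlinear implicit equation, and the bounds on the duty ratio are not enforced.
\item[\bf(D3)] Convergence is stated for the midpoints of consecutive states, without a rate. It requires a damping condition that excludes, for instance, the ideal \'Cuk converter.
\item[\bf(D4)] The controller needs the state and a discretized model. A passive design that uses only output samples and does not discretize the plant is posed as a problem in \cite[Sec.~7]{MOR}.
\end{enumerate}

Several earlier approaches bear on these points. Averaging the output over a sampling interval restores passivity exactly \cite{CF,MNT,MAT}. For a bilinear plant, however, this average is a nonlinear function of the input being computed, so the loop is again implicit. The loss of passivity under sampling is quantified in \cite{OIS}. Other notions suited to sampling are $\varrho$-passivity \cite{RHO} and Krasovskii passivity \cite{KAW}, the latter applied to midpoint models of converters. Constrained DT integral control of exponentially stable plants is treated in \cite{SP} for sufficiently small gains.

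Like \cite{MOR}, we redefine the output and close a passive PID around it. Our outputs are passive for the \emph{exact} sampled dynamics and are \emph{affine} in the present input. The contributions are the following.
\begin{enumerate}
\item[\bf C1] For every converter in the class of \cite{MOR} and every sampling time, we construct such an output from the model and the state. The resulting PID-PBC is explicit up to a projection, respects convex input constraints that have the equilibrium input in their interior, and is globally stable for all gains.
\item[\bf C2] We replace the damping condition by a necessary and sufficient one, and we give a global convergence estimate. If any held inputs can steer nearby states to the equilibrium exponentially, then this PID-PBC achieves global convergence with arbitrary gains (Proposition~\ref{pro:main}). With an observer, any detectable measurement can replace the state (Corollary~\ref{cor:obs}).
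\item[\bf C3] For converters satisfying Assumptions~\ref{as1} and \ref{as2} below, we solve the problem in (D4). The solution has exact integral action, allows a known delay, and is globally exponentially stable for all gains (Proposition~\ref{pro:out}).
\item[\bf C4] We show that (D1) cannot be removed by a finer analysis of the same controller: the midpoint law can destabilize the exactly sampled converter at arbitrarily small sampling times (Proposition~\ref{pro:unst}).
\end{enumerate}
The constructions borrow several known ideas: passivation by parallel feedforward \cite{BK}, state-dependent normalization of feedback for DT bilinear systems \cite{LB}, anti-windup by conditioning \cite{HKH}, and a cubic Lyapunov function of the kind used for saturated linear systems in \cite{LCS}.

Section~\ref{sec2} presents the model and the result of \cite{MOR}. Sections~\ref{sec3} and \ref{sec4} establish passivity of the sampled converter and of the PID. Section~\ref{sec5} contains the stability results, Section~\ref{sec6} the comparison and the examples, and Section~\ref{sec7} the conclusions.

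\medskip\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|w|_P^2:=w^\top Pw$, and $w^H$ for the conjugate transpose. Matrices in the relations $\succ,\succeq$ are symmetric. The sampling time is $\delta>0$, with $t_k:=k\delta$, $h:=\delta/2$ and $\Delta f_k:=f_{k+1}-f_k$. The letters $c$ and $M$ denote positive constants that may change from line to line. They may depend on the plant, the controller and $\delta$, but never on $k$ or on the initial condition. A system with state $\chi_k$ is \emph{globally exponentially stable} if $|\chi_k|\le M|\chi_0|\exp(-ck)$ for all $\chi_0$ and $k$.

\section{Preliminaries}\label{sec2}

\subsection{Averaged converters and their passive output}

As in \cite{MOR}, the converter is described by
\begin{equation}\label{plant}
\dot x=\Big(J_0-R+\sum_{i=1}^m u_iJ_i\Big)Qx+\Big(G_0+\sum_{i=1}^m u_iG_i\Big)E,
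\end{equation}
with $x\in\R^n$, constant sources $E$, and constant matrices satisfying $J_i=-J_i^\top$, $R\succeq0$ and $Q\succ0$. Throughout, the duty ratio lies in a closed convex set $U\subseteq\R^m$, and $(x^\star,u^\star)$ is an equilibrium pair with $u^\star$ in the interior of $U$. The choice $U=\R^m$ is allowed.

Let $g^\star$ be the matrix with columns $J_iQx^\star+G_iE$. Put
\[
e:=Q^{1/2}(x-x^\star),\qquad v:=u-u^\star\in\cV:=U-u^\star .
\]
Subtracting the equilibrium equation from \eqref{plant} gives
\begin{equation}\label{err}
\dot e=A(v)e+Bv,\qquad y:=B^\top e=(g^\star)^\top Q(x-x^\star),
\end{equation}
where $A(v):=Q^{1/2}\big(J_0-R+\sum_i(u_i^\star+v_i)J_i\big)Q^{1/2}$ and $B:=Q^{1/2}g^\star$. We set
\[
A:=A(0),\quad \cR:=Q^{1/2}RQ^{1/2},\quad b:=\|B\|,\quad \sigma:=\max_{|v|=1}\|A(v)-A\| .
\]
Since $A(v)+A(v)^\top=-2\cR$, the incremental energy $H:=\frac12|e|^2$ satisfies
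\begin{equation}\label{ctpas}
\dot H=-e^\top\cR e+v^\top y .
\end{equation}
Thus $y$ is the usual shifted passive output, denoted $\tilde y$ in \cite{MOR}.

\subsection{The midpoint PID-PBC}

By \emph{gains} we always mean matrices $K_P\succ0$, $K_I\succ0$ and $K_D\succeq0$. For the integrator state $\xi$ we write $\xi^\star:=-K_I^{-1}u^\star$ and $\tilde\xi:=\xi-\xi^\star$. In our coordinates the controller of \cite{MOR} is
\begin{equation}\label{mid}
\begin{aligned}
z_k&=e_k+h\big(A(v_k)z_k+Bv_k\big),\qquad \xi_{k+1}=\xi_k+\delta B^\top z_k,\\
u_k&=-K_PB^\top z_k-\tfrac12K_I(\xi_{k+1}+\xi_k)-\tfrac1hK_DB^\top(z_k-e_k).
\end{aligned}
\end{equation}

\begin{proposition}[{\cite[Prop.~5.1]{MOR}}]\label{pro:old}
Let $U=\R^m$, and connect \eqref{mid} to the midpoint model $e_{k+1}=2z_k-e_k$. For all gains, a positive definite quadratic form in $(e_k,\tilde\xi_k)$ is nonincreasing, so the equilibrium is globally stable. Moreover, $z_k\to0$ if
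\begin{equation}\label{damp}
R+g^\star K_P(g^\star)^\top\succ0 .
\end{equation}
\end{proposition}

\subsection{Exact sampling}

Now let $u(t)=u_k$ on $[t_k,t_{k+1})$, and put $e_k:=e(t_k)$ and $y_k:=y(t_k)$. Integration of \eqref{err} gives
\begin{equation}\label{exact}
e_{k+1}=\cF(e_k,v_k):=\Phi(v_k)e_k+\delta\Psi(v_k)Bv_k,
\end{equation}
where $\Phi(v):=\exp(\delta A(v))$ and $\Psi(v):=\frac1\delta\int_0^\delta\exp(sA(v))\,ds$. We abbreviate $\Phi:=\Phi(0)$ and $\Psi:=\Psi(0)$. Since $\cR\succeq0$, we have $\|\exp(sA(v))\|\le1$ for $s\ge0$. Variation of constants then gives $\|\exp(sA(v))-\exp(sA)\|\le s\sigma|v|$. Therefore
\begin{gather}
\|\Phi(v)-\Phi\|\le\delta\sigma|v|,\qquad \|\Psi(v)-\Psi\|\le h\sigma|v|,\label{lip}\\
|e(t)|\le|e_k|+\delta b|v_k|\qquad\text{for }t\in[t_k,t_{k+1}].\label{inter}
\end{gather}
Let $\yav_k$ and $\cD_k\ge0$ be the mean values of $y$ and of $e^\top\cR e$ over $[t_k,t_{k+1}]$. By \eqref{ctpas},
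\begin{equation}\label{bal}
\tfrac1\delta\Delta H_k=v_k^\top\yav_k-\cD_k .
\end{equation}

\begin{lemma}\label{lem:pbh}
{\bf(i)} The pair $(\Phi,\Psi B)$ is stabilizable if and only if $(B^\top\Psi,\Phi)$ is detectable.

\noindent{\bf(ii)} Suppose that $(A,B)$ is stabilizable in CT, as it is under \eqref{damp}. Then $(\Phi,\Psi B)$ is stabilizable for all $\delta$ outside a discrete set. This set is empty if $A$ has no nonzero imaginary eigenvalue, and in particular if $m=1$ and \eqref{damp} holds.
\end{lemma}

\begin{proof}
(i) Since $\|\Phi\|\le1$, only eigenvalues with $|\lambda|=1$ matter in the Hautus tests. Let $\Phi w=\lambda w$ with $|\lambda|=1$. The function $|\exp(sA)w|^2$ is nonincreasing and has equal values at $0$ and $\delta$. Hence $\cR\exp(sA)w=0$ on $[0,\delta]$, and by analyticity for all real $s$. As $A^\top=-A-2\cR$, it follows that $\exp(sA^\top)w=\exp(-sA)w$. Thus
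\[
\Phi^\top w=\bar\lambda w,\qquad \Psi^\top w=\Psi\Phi^{-1}w=\bar\lambda\Psi w .
\]
Exchanging $A$ and $A^\top$ shows that $\ker(\Phi-\lambda I)=\ker(\Phi^\top-\bar\lambda I)$. On this space $B^\top\Psi w=0$ if and only if $(\Psi B)^\top w=0$, so the two tests agree.

(ii) Let $\Omega$ consist of $0$ and the real $\omega$ for which $\mathrm i\omega$ is an eigenvalue of $A$. As in \cite{KHN}, exclude those $\delta$ for which $\delta(\omega-\omega')\in2\pi\mathbb Z$ for some distinct $\omega,\omega'\in\Omega$. The imaginary eigenvalues are semisimple because $\exp(sA)$ is bounded. So for every other $\delta$, an eigenvector $w$ of $\Phi^\top$ with unimodular eigenvalue satisfies $A^\top w=\mathrm i\omega w$, and $\Psi^\top w$ is a nonzero multiple of $w$. Stabilizability of $(A,B)$ then gives $B^\top\Psi^\top w\ne0$.

Finally, $A^\top w=\mathrm i\omega w$ with $w\neq0$ implies $\cR w=0$, so \eqref{damp} gives $B^\top w\neq0$. If $\omega\ne0$, then $w$ and $\bar w$ are independent elements of $\ker\cR$, whereas \eqref{damp} forces $\dim\ker\cR\le m$.
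\end{proof}

\section{Shifted Passivity of the Exactly Sampled Converter}\label{sec3}

By \eqref{bal}, $\yav_k$ is a passive output, but it depends on $v_k$ through a matrix exponential. This section gives two substitutes that are affine in $v_k$. Neither depends on the PID gains.

\subsection{An output for every converter}

\begin{proposition}\label{pro:y1}
Let $\delta>0$, $\kappa>0$ and $\ell>hb\sigma$, and define
\begin{equation}\label{y1}
\eta_k:=B^\top\Psi e_k+hB^\top Bv_k+(\kappa+\ell|e_k|)\,v_k .
\end{equation}
With $\nu:=\min\{\kappa,\ell-hb\sigma\}$, every solution of \eqref{exact} satisfies
\begin{equation}\label{pas1}
\tfrac1\delta\Delta H_k\le v_k^\top\eta_k-\nu(1+|e_k|)|v_k|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have
\[
\yav_k=B^\top\Psi(v_k)e_k+\frac1\delta\int_0^\delta\!\!\int_0^s B^\top\exp(s'A(v_k))Bv_k\,ds'\,ds .
\]
The exponential is a contraction, so \eqref{lip} gives
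\[
v_k^\top\yav_k\le v_k^\top B^\top\Psi e_k+hb\sigma|e_k||v_k|^2+h|Bv_k|^2 .
\]
Substitution in \eqref{bal} proves the claim.
\end{proof}

The matrix $\Psi$ is computed once, off line. If $\kappa$ and $\ell$ are taken of order $\delta$, then $\eta_k=y_k+O(\delta)$ on bounded sets.

\subsection{An output built from measurements}

The second output requires the converter to have some damping of its own.

\begin{assumption}\label{as1}
The set $U$ is compact, and $A(v)$ is Hurwitz for every $v\in\cV$.
\end{assumption}

A constant input $v$ then produces the steady state $\bar e(v):=-A(v)^{-1}Bv$.

\begin{assumption}\label{as2}
There is $\mu>0$ such that $|\cR^{1/2}\bar e(v)|\ge\mu|v|$ for all $v\in\cV$.
\end{assumption}

Both assumptions hold for every compact $U$ if $R\succ0$ and $g^\star$ has full column rank. Section~\ref{sec6} verifies them for two converters with singular $R$.

Under Assumption~\ref{as1} we have
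\begin{equation}\label{rho0}
\rho_0:=\max_{v\in\cV}\|\Phi(v)\|<1 .
\end{equation}
Indeed, if $|\Phi(v)w|=|w|$, then $|\exp(sA(v))w|^2$ is constant on $[0,\delta]$. By analyticity it is constant for all $s$, which forces $w=0$.

Fix $P\succeq I$ and $\rho\in(0,1)$ such that $\Phi(v)^\top P\Phi(v)\preceq\rho^2P$ on $\cV$. The choice $(P,\rho)=(I,\rho_0)$ is always available. The map $\bar e$ is smooth on the compact convex set $\cV$, so there is $L_e$ with $|\bar e(v)-\bar e(v')|_P\le L_e|v-v'|$. For a known delay of $N\ge0$ samples, define
\begin{gather*}
a:=\max_{v\in\cV}\|A(v)\|,\qquad \theta:=\min\{1,ah\},\qquad \gamma:=a+\frac{5b^2}{\mu^2},\\
d_0:=\max\Big\{(N+1)^4\mu^2,\ \frac{4\gamma L_e^2\theta^2}{(1-\rho)^2}\Big\}.
\end{gather*}
The output is
\begin{equation}\label{y2}
\eta_k:=y_{k-N}+\big(N+\tfrac12\big)(y_{k-N}-y_{k-N-1})+d\,(u_k-u_{k-1}).
\end{equation}
Its first two terms extrapolate $y$ to the middle of the coming interval. Together with the stored values, the plant has the state
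\[
\mathbf e_k:=(e_k,v_{k-1},y_{k-1},\dots,y_{k-N-1}).
\]
The values stored at $k=0$ are arbitrary, subject to $v_{-1}\in\cV$.

\begin{proposition}\label{pro:y2}
Let Assumptions~\ref{as1} and \ref{as2} hold.

\noindent{\bf(i)} For every $\delta>0$ and $d>d_0$ there is a function $W$, with $c|\mathbf e|^2\le W(\mathbf e)\le M|\mathbf e|^2$, such that every solution of \eqref{exact}, \eqref{y2} with inputs in $U$ satisfies
\begin{equation}\label{pas2}
\Delta W(\mathbf e_k)\le v_k^\top\eta_k-c\big(|\mathbf e_k|^2+|v_k|^2\big).
\end{equation}

\noindent{\bf(ii)} Suppose that $A(v)^\top P+PA(v)\preceq-2\beta P$ on $\cV$ for some $P\succeq I$ and $\beta>0$, as holds with $P=I$ when $R\succ0$. Then {\rm(i)} holds for all $\delta>0$ with the same $d$, provided that
\[
d>\max\big\{(N+1)^4\mu^2,\ \gamma L_e^2(2+a/\beta)^2\big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: estimates on one interval.} Put
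\[
q_k:=e_k-\bar e(v_k),\qquad s_k:=y_k-y_{k-1},\qquad \tau_k:=\yav_k-\tfrac12(y_k+y_{k+1}).
\]
On $[t_k,t_{k+1}]$ we have $e(t)=\bar e(v_k)+\exp((t-t_k)A(v_k))q_k$. Hence $y$ stays within $b|q_k|$ of a constant, $|\dot y|\le ab|q_k|$ and $|\ddot y|\le a^2b|q_k|$. Using the error bound of the trapezoidal rule for $\tau_k$, we obtain
\begin{equation}\label{stau}
\begin{aligned}
|s_{k+1}|&\le\min\{2,a\delta\}\,b|q_k|=2b\theta|q_k|,\\
|\tau_k|&\le\min\{2,a^2\delta^2/12\}\,b|q_k|\le2b\theta^2|q_k| .
\end{aligned}
\end{equation}
Assumption~\ref{as2}, the bound $\|\cR\|\le a$ and the inequality $|w+w'|^2\ge\frac12|w|^2-|w'|^2$ give $\cD_k\ge\frac12\mu^2|v_k|^2-a|q_k|^2$. Since $\cD_k\ge\theta^2\cD_k$, Young's inequality yields
\begin{equation}\label{absorb}
v_k^\top\tau_k-\cD_k\le\theta^2\Big[-\frac{\mu^2}4|v_k|^2+\Big(a+\frac{4b^2}{\mu^2}\Big)|q_k|^2\Big].
\end{equation}

\emph{Step 2: summation by parts.} Let
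\[
w_j:=j+\tfrac12,\qquad \bar w:=\sum_{j=0}^Nw_j=\tfrac12(N+1)^2,\qquad \psi_k:=\sum_{j=0}^Nw_js_{k-j}.
\]
Then $\Delta\psi_k=\frac12s_{k+1}+y_k-y_{k-N}-(N+\frac12)s_{k-N}$, so that
\[
\yav_k-\eta_k=\tau_k+\Delta\psi_k-d\,\Delta v_{k-1}.
\]
Define $W^0_k:=\frac1\delta H_k+\frac d2|v_{k-1}|^2-v_{k-1}^\top\psi_k$. The last identity and \eqref{bal} give
\[
\Delta W^0_k=v_k^\top\eta_k+v_k^\top\tau_k-\cD_k-\psi_k^\top\Delta v_{k-1}-\tfrac d2|\Delta v_{k-1}|^2 .
\]
Next define $W^1_k:=\frac{\bar w}d\sum_{j=0}^N\big(\sum_{i=j}^Nw_i\big)|s_{k-j}|^2$. The Cauchy--Schwarz inequality gives $|\psi_k|^2\le\bar w\sum_jw_j|s_{k-j}|^2$, and therefore
\[
W_k^1\ge\tfrac1d|\psi_k|^2,\qquad \Delta W^1_k\le\tfrac1d\big(\bar w^2|s_{k+1}|^2-|\psi_k|^2\big).
\]
We add the two increments and use \eqref{stau}, \eqref{absorb} and $-\psi_k^\top\Delta v_{k-1}\le\frac d4|\Delta v_{k-1}|^2+\frac1d|\psi_k|^2$. The result is
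\begin{equation}\label{w01}
\Delta(W^0_k+W^1_k)\le v_k^\top\eta_k-\frac{\theta^2\mu^2}4|v_k|^2-\frac d4|\Delta v_{k-1}|^2+\gamma'\theta^2|q_k|^2,
\end{equation}
where $\gamma':=a+4b^2/\mu^2+(N+1)^4b^2/d$. Here $\gamma'<\gamma$, because $d>d_0$ and Assumption~\ref{as2} implies $b>0$.

\emph{Step 3: distance to the steady state.} Let $p_k:=e_k-\bar e(v_{k-1})$. Then $p_{k+1}=\Phi(v_k)q_k$ and $|q_k|_P\le|p_k|_P+L_e|\Delta v_{k-1}|$. Hence
\[
\frac{|p_{k+1}|_P^2}\rho\le\rho|q_k|_P^2,\qquad |q_k|_P^2\le\frac{|p_k|_P^2}\rho+\frac{L_e^2|\Delta v_{k-1}|^2}{1-\rho}.
\]
For $W_k^2:=\frac{\gamma\theta^2}{\rho(1-\rho)}|p_k|_P^2$, these bounds, $P\succeq I$ and $d>d_0$ give
\[
\Delta W_k^2\le-\gamma\theta^2|q_k|^2+\tfrac d4|\Delta v_{k-1}|^2 .
\]
Add this to \eqref{w01} and use $|e_k|\le|q_k|+L_e|v_k|$. The sum $W':=W^0+W^1+W^2$ then satisfies
\begin{equation}\label{wp}
\Delta W'_k\le v_k^\top\eta_k-c\big(|e_k|^2+|v_k|^2\big).
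\end{equation}

\emph{Step 4: the storage function.} From $v_{k-1}^\top\psi_k\le\frac d3|v_{k-1}|^2+\frac3{4d}|\psi_k|^2$ we get
\[
W'_k\ge\tfrac1\delta H_k+\tfrac d6|v_{k-1}|^2+\tfrac14W_k^1\ge c|\mathbf e_k|^2 .
\]
Also $W'_k\le M|\mathbf e_k|^2$, since $|\bar e(v)|\le L_e|v|$. The function $Z_k:=|v_{k-1}|^2+\sum_{j=1}^{N+1}(N+2-j)|y_{k-j}|^2$ satisfies
\[
\Delta Z_k=|v_k|^2+(N+1)|y_k|^2-|v_{k-1}|^2-\sum_{j=1}^{N+1}|y_{k-j}|^2 .
\]
Adding a small positive multiple of $Z$ to $W'$ turns \eqref{wp} into \eqref{pas2}. This proves (i).

For (ii), take $\rho=\exp(-\beta\delta)$. Then $1/(1-\rho)\le1+1/(\beta\delta)$, so $\theta/(1-\rho)\le1+a/(2\beta)$ for every $\delta$.
\end{proof}

\section{Shifted Passivity of the Constrained DT PID}\label{sec4}

Both outputs have the form
\begin{equation}\label{aff}
\eta_k=\eta^0_k+D_ku_k,\qquad D_k\succeq0,
\end{equation}
where $\eta_k^0$ and $D_k$ are known at time $t_k$. For $u\in U$, let $\mathcal N_U(u):=\{w: w^\top(u'-u)\le0\ \text{for all }u'\in U\}$ be the normal cone. Our controller has the state $(\xi_k,\eps_{k-1})$ and is given by
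\begin{equation}\label{pid}
\begin{aligned}
\xi_{k+1}&=\xi_k+\delta\eps_k,\\
u_k&=-K_P\eps_k-\tfrac12K_I(\xi_{k+1}+\xi_k)-\tfrac1\delta K_D(\eps_k-\eps_{k-1}),\\
u_k&\in U,\qquad \eps_k-\eta_k\in\mathcal N_U(u_k).
\end{aligned}
\end{equation}
In the interior of $U$ we have $\eps_k=\eta_k$, so \eqref{pid} is a standard digital PID. On the boundary, the error is corrected so that the PID produces the input that is actually applied. This is the conditioning idea of \cite{HKH}.

\begin{proposition}\label{pro:pid}
For any gains and any $\delta>0$, put
\[
K:=K_P+hK_I+\tfrac1\delta K_D,\qquad u_k^0:=\tfrac1\delta K_D\eps_{k-1}-K_I\xi_k,\qquad \Sigma_k:=K^{-1}+D_k .
\]
{\bf(i)} Equations \eqref{aff}, \eqref{pid} have exactly one solution, namely
\begin{equation}\label{explicit}
u_k=\operatorname{proj}_U^{\Sigma_k}\Big(\Sigma_k^{-1}\big(K^{-1}u_k^0-\eta_k^0\big)\Big),\qquad \eps_k=K^{-1}(u_k^0-u_k),
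\end{equation}
where $\operatorname{proj}_U^{\Sigma}$ is the projection on $U$ in the norm $|\cdot|_\Sigma$.

\noindent{\bf(ii)} The function $S_k:=\frac1{2\delta}|\tilde\xi_k|^2_{K_I}+\frac12|\eps_{k-1}|^2_{K_P+K_D/\delta}$ satisfies
\begin{equation}\label{paspid}
\Delta S_k\le-v_k^\top\eta_k-\tfrac12|\eps_k|_{K_P}^2-\tfrac12|\eps_{k-1}|_{K_P}^2 .
\end{equation}
Moreover,
\begin{equation}\label{xib}
|\tilde\xi_k|\le M\big(|v_k|+|\eps_k|+|\eps_{k-1}|\big).
\end{equation}
\end{proposition}

\begin{proof}
(i) The first two lines of \eqref{pid} give $u_k=u_k^0-K\eps_k$. The third line then reads $K^{-1}u_k^0-\eta_k^0-\Sigma_ku_k\in\mathcal N_U(u_k)$. Since $\Sigma_k\succ0$, this characterizes the projection in \eqref{explicit}.

(ii) Since $u^\star=-K_I\xi^\star$, we have
\[
v_k=-K_P\eps_k-\tfrac12K_I(\tilde\xi_{k+1}+\tilde\xi_k)-\tfrac1\delta K_D(\eps_k-\eps_{k-1}).
\]
Substituting $\tilde\xi_{k+1}=\tilde\xi_k+\delta\eps_k$ and solving for $\tilde\xi_k$ gives \eqref{xib}. Multiplying instead by $-\eps_k^\top$ gives
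\[
-\eps_k^\top v_k=|\eps_k|_{K_P}^2+\tfrac1{2\delta}\Delta\big(|\tilde\xi_k|_{K_I}^2+|\eps_{k-1}|_{K_D}^2\big)+\tfrac1{2\delta}|\eps_k-\eps_{k-1}|_{K_D}^2 .
\]
As $u^\star\in U$, the normal cone condition yields $v_k^\top\eps_k\ge v_k^\top\eta_k$, and \eqref{paspid} follows.
\end{proof}

For $m=1$, or for a box $U$ and diagonal $\Sigma_k$, the projection is ordinary clipping.

\section{Closed-Loop Stability}\label{sec5}

We now connect \eqref{pid} to the CT converter through the zero-order hold. The main result requires no damping.

\begin{proposition}\label{pro:main}
Consider the converter \eqref{plant} with the controller \eqref{pid} and the output \eqref{y1}. Let $\delta>0$, $\kappa>0$, $\ell>hb\sigma$ and the gains be arbitrary. Put
\[
\chi_k:=(e_k,\tilde\xi_k,\eps_{k-1}),\qquad \mathcal E_k:=|\chi_k|+|v_k|+\max_{t\in[t_k,t_{k+1}]}|e(t)| .
\]
{\bf(i)} Every initial condition gives a unique solution, $u_k\in U$ for all $k$, and the equilibrium is globally stable, with $\mathcal E_k\le M|\chi_0|$.

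\noindent{\bf(ii)} The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] The pair $(\Phi,\Psi B)$ is stabilizable.
\item[\rm(b)] $x(t)\to x^\star$ from every initial condition.
\item[\rm(c)] For all $\chi_0$ and $k$,
\begin{equation}\label{rate}
\mathcal E_k\le M|\chi_0|\exp\big(-c\max\{0,\,k-M|\chi_0|\}\big).
\end{equation}
\item[\rm(d)] For every sufficiently small $e_0$, some input sequence in $U$, however generated, makes the solution of \eqref{exact} satisfy $|e_k|+|v_k|\le M|e_0|\exp(-ck)$.
\end{enumerate}
{\bf(iii)} Under Assumption~\ref{as1}, the equilibrium is globally exponentially stable.
\end{proposition}

\begin{proof}
(i) Existence, uniqueness and $u_k\in U$ follow from Proposition~\ref{pro:pid}. The function $V_k:=\frac1\delta H_k+S_k$ is a positive definite quadratic form in $\chi_k$. Adding \eqref{pas1} and \eqref{paspid} and using \eqref{xib}, we get
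\begin{equation}\label{dv}
\Delta V_k\le-c\big[(1+|e_k|)|v_k|^2+|\eps_k|^2+|\eps_{k-1}|^2+|\tilde\xi_k|^2\big].
\end{equation}
Thus $|\chi_k|\le M|\chi_0|$. Since $V_{k+1}\ge0$, we also have $|v_k|\le M|\chi_k|$. By \eqref{inter}, $\mathcal E_k\le M|\chi_k|$, which proves (i). For the same reason, it suffices to estimate $|\chi_k|$ below.

(ii) \emph{(a) implies (c).} Let
\[
\zeta_k:=\big[(1+|e_k|)^2|v_k|^2+|\eps_k|^2+|\eps_{k-1}|^2+|\tilde\xi_k|^2\big]^{1/2}.
\]
As $V_{k+1}\le V_k$, we have $\Delta(V_k^{3/2})\le V_k^{1/2}\Delta V_k$. Also $1+V_k^{1/2}\ge c(1+|e_k|)$. Hence \eqref{dv} gives
\begin{equation}\label{cubic}
\Delta\big(V_k+V_k^{3/2}\big)\le-c\,\zeta_k^2 .
\end{equation}
We claim that
\begin{equation}\label{small}
|e_{k+1}-\Phi e_k|\le M\zeta_k,\qquad |B^\top\Psi e_k|\le M\zeta_k .
\end{equation}
The first bound follows from \eqref{exact} and \eqref{lip}. If $u_k$ is interior to $U$, then $\eta_k=\eps_k$, and the second bound follows from \eqref{y1}. Otherwise $|v_k|\ge r_0$, where $r_0>0$ is the distance from $u^\star$ to the boundary of $U$. In that case $|B^\top\Psi e_k|\le b|e_k||v_k|/r_0$, which proves the claim.

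By Lemma~\ref{lem:pbh}, there is $Y$ such that $\Phi_Y:=\Phi-YB^\top\Psi$ is Schur. Let $X\succ0$ solve $\Phi_Y^\top X\Phi_Y-X=-2I$. By \eqref{small}, $|e_{k+1}-\Phi_Ye_k|\le M\zeta_k$, and so $\Delta|e_k|_X^2\le-|e_k|^2+M\zeta_k^2$. In view of \eqref{cubic}, for a large constant $\Lambda$ the function $\cW:=\Lambda(V+V^{3/2})+|e|_X^2$ satisfies, globally,
\begin{equation}\label{strict}
\Delta\cW_k\le-|\chi_k|^2,\qquad c(|\chi|^2+|\chi|^3)\le\cW(\chi)\le M(|\chi|^2+|\chi|^3).
\end{equation}
It follows that $\Delta\cW_k\le-c\min\{\cW_k,\cW_k^{2/3}\}$.

While $\cW_k\ge1$, concavity of the cube root gives $\cW_{k+1}^{1/3}\le\cW_k^{1/3}-c/3$. If $\cW_0\ge1$, then $\cW_0\le M|\chi_0|^3$. Thus the first index $k_1$ with $\cW_{k_1}<1$ satisfies $k_1\le M|\chi_0|$. From $k_1$ on, $\cW_k$ decays geometrically and is comparable to $|\chi_k|^2$. Together with (i), this gives \eqref{rate}.

\emph{(c) implies (b) and (d).} The first implication is immediate. For the second, take $\tilde\xi_0=0$, $\eps_{-1}=0$ and $|e_0|\le1$.

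\emph{(b) implies (a).} If (a) fails, Lemma~\ref{lem:pbh} provides $w\ne0$ and $|\lambda|=1$ with $\Phi w=\lambda w$ and $B^\top\Psi w=0$. The real and imaginary parts of $e_k=\lambda^kw$, with $v_k$, $\eps_k$ and $\tilde\xi_k$ identically zero, are closed-loop solutions. They cannot both tend to zero.

\emph{(d) implies (a).} Let $w^H\Phi=\lambda w^H$ and $w^H\Psi B=0$, with $|\lambda|=1$. Along the solutions in (d), equations \eqref{exact} and \eqref{lip} give
\[
|w^He_{k+1}-\lambda w^He_k|\le M|v_k|(|e_k|+|v_k|)\le M|e_0|^2\exp(-ck).
\]
Summing and using $e_k\to0$, we get $|w^He_0|\le M|e_0|^2$ for all small real $e_0$. Hence $w=0$, and the Hautus test gives (a).

(iii) By \eqref{rho0}, $|e_{k+1}|\le\rho_0|e_k|+\delta b|v_k|$, so $\Delta|e_k|^2\le-(1-\rho_0)|e_k|^2+M|v_k|^2$. By \eqref{dv}, for large $\Lambda$ the quadratic form $\Lambda V_k+|e_k|^2$ decreases by at least $c|\chi_k|^2$ at each step.
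\end{proof}

\begin{remark}
The transient length in \eqref{rate} has the best possible order for this class of plants. If $R=0$ and $U$ is bounded, \eqref{ctpas} shows that $|e|$ decreases at a bounded rate under every input. Halving the error then takes a time at least proportional to $|e_0|$.
\end{remark}

\begin{remark}
The design also improves Proposition~\ref{pro:old} on the midpoint model itself. That model is \eqref{exact} with $\Psi(v)=(I-hA(v))^{-1}$ and $\Phi(v)=2\Psi(v)-I$. Here $\|\Psi(v)\|\le1$, the resolvent identity gives \eqref{lip}, and $\frac1\delta\Delta H_k\le v_k^\top B^\top\Psi(v_k)(e_k+hBv_k)$. So \eqref{pas1} holds unchanged. An eigenvector of $\Phi$ with unimodular eigenvalue is now an eigenvector of $A$ and of $\Psi$ that lies in $\ker\cR$. Hence \eqref{damp} makes $(B^\top\Psi,\Phi)$ detectable for every $\delta$, and the proof above gives the bound \eqref{rate} for $|\chi_k|+|v_k|$.
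\end{remark}

The state need not be measured. A linear measurement of $x(t_k)$ determines $\Pi e_k$ for some orthogonal projector $\Pi$. We use an observer whose error does not increase under any input, an idea known for CT dissipative systems \cite{GK,SAC}.

\begin{corollary}\label{cor:obs}
Let $(\Phi,\Psi B)$ be stabilizable and $(\Pi,\Phi)$ detectable. In Proposition~\ref{pro:main}, replace $e_k$ in \eqref{y1} by the estimate
\[
\hat e_{k+1}=\Pi e_{k+1}+(I-\Pi)\cF(\hat e_k,v_k).
\]
Then the closed loop is globally asymptotically stable for all gains. If the measurement is $y_k$, detectability follows from stabilizability.
\end{corollary}

\begin{proof}
Put $o_k:=e_k-\hat e_k$ and $\iota_k:=\Pi\Phi(v_k)o_k$. Then
\[
\hat e_{k+1}=\cF(\hat e_k,v_k)+\iota_k,\qquad o_{k+1}=(I-\Pi)\Phi(v_k)o_k .
\]
Thus $|o_{k+1}|^2+|\iota_k|^2\le|o_k|^2$ and $\sum_k|\iota_k|^2\le|o_0|^2$. The vector $\hat\chi_k:=(\hat e_k,\tilde\xi_k,\eps_{k-1})$ follows the loop of Proposition~\ref{pro:main} with the additive perturbation $\iota_k$. Its unperturbed successor has norm at most $M|\hat\chi_k|$, and $|\nabla\cW(\chi)|\le M(|\chi|+|\chi|^2)$. So \eqref{strict} gives, for $\cW_k:=\cW(\hat\chi_k)$,
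\begin{align*}
\Delta\cW_k&\le-|\hat\chi_k|^2+M|\iota_k|\big(|\hat\chi_k|+|\hat\chi_k|^2+|\iota_k|+|\iota_k|^2\big)\\
&\le-\tfrac12|\hat\chi_k|^2+M|\iota_k|^2\big(1+|o_0|+\cW_k\big).
\end{align*}
Hence $1+|o_0|+\cW_k\le(1+|o_0|+\cW_0)\exp(M|o_0|^2)$, which proves stability and boundedness. Summing the same inequality gives $\hat\chi_k\to0$, and so $v_k\to0$.

The matrix $(I-\Pi)\Phi$ is Schur. Indeed, $(I-\Pi)\Phi w=\lambda w$ with $|\lambda|\ge1$ forces $\Pi\Phi w=0$. Then $\Phi w=\lambda w$ and $\Pi w=0$, so $w=0$. Since $(I-\Pi)\Phi(v_k)$ converges to this matrix, $o_k\to0$.

For the last claim, consider an eigenspace of $\Phi$ with unimodular eigenvalue. It is invariant under $\Psi$, and $B^\top\Psi$ is injective on it by Lemma~\ref{lem:pbh}. So $\Psi$ maps it onto itself, and $B^\top$ is injective on it.
\end{proof}

These controllers use the model and $u^\star$. The next one uses neither on line.

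\begin{proposition}\label{pro:out}
Let Assumption~\ref{as1} hold. Consider the converter \eqref{plant} with the controller \eqref{pid} and the output \eqref{y2}, for any $\delta>0$ and $N\ge0$.

\noindent{\bf(i)} If Assumption~\ref{as2} holds and $d>d_0$, then the closed loop, with state $(\mathbf e_k,\tilde\xi_k,\eps_{k-1})$, is globally exponentially stable for all gains, and $x(t)\to x^\star$ exponentially. In the situation of Proposition~\ref{pro:y2}{\rm(ii)}, one value of $d$ serves for all gains and all sampling times.

\noindent{\bf(ii)} Let $m=1$. If Assumption~\ref{as2} fails, then no gains and no $d>0$ give global exponential stability. If \eqref{damp} holds and $g^\star\ne0$, then Assumption~\ref{as2} holds.
\end{proposition}

\begin{proof}
(i) The function $W+S$ lies between two positive multiples of the squared norm of the state. By \eqref{pas2}, \eqref{paspid} and \eqref{xib},
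\[
\Delta(W_k+S_k)\le-c\big(|\mathbf e_k|^2+|v_k|^2+|\eps_{k-1}|^2+|\tilde\xi_k|^2\big)\le-c\,(W_k+S_k).
\]
The behavior between samples follows from \eqref{inter}.

(ii) Write $\bar e(v)=v\,w(v)$ with $w(v):=-A(v)^{-1}B$. Then $B^\top w(v)=|\cR^{1/2}w(v)|^2$. By compactness, if Assumption~\ref{as2} fails, there is $\bar v\in\cV$ with $\cR w(\bar v)=0$ and $B^\top w(\bar v)=0$. Under \eqref{damp} this forces $w(\bar v)=0$, that is, $g^\star=0$, which proves the second claim.

If $\bar v\ne0$, the values $e=\bar e(\bar v)$, $v=\bar v$, $\tilde\xi=-\bar v/K_I$ and $y=\eps=0$ form a second equilibrium. If $\bar v=0$, the values $e=w(0)$, $v=1$, $\tilde\xi=-1/K_I$ and $y=\eps=0$ form a nonzero fixed point of the linearization of the closed-loop map, which is smooth near the origin. Either case excludes global exponential stability.
\end{proof}

\begin{remark}
The output \eqref{y2} equals $y$ at every steady state, and the controller does not contain $u^\star$. An unknown constant offset in the duty ratio is therefore rejected exactly, provided that the standing hypotheses and those of (i) hold for the shifted input set. We make no such claim for \eqref{y1}. In both designs the feedthrough $D_k$ limits the effective loop gain, so large gains do not make convergence arbitrarily fast.
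\end{remark}

\section{Comparison with the Midpoint Design and Examples}\label{sec6}

\subsection{The midpoint law on the exactly sampled converter}

To apply \eqref{mid} causally, one solves it with the measured $e_k$ and holds the resulting $u_k$. The next state is then given by \eqref{exact}, and in general it differs from $2z_k-e_k$.

\begin{proposition}\label{pro:unst}
Let $m=1$ and $B^\top A^2B<0$. For every sufficiently small $\delta>0$ and all $K_I>0$ and $K_D\ge0$, the equilibrium of \eqref{exact} in closed loop with \eqref{mid} is unstable for all sufficiently large $K_P$.
\end{proposition}

\begin{proof}
Eliminate $z_k$ and $\xi_{k+1}$ from \eqref{mid}. At the origin, the derivative of the remaining equation with respect to $v_k$ is
\[
\varphi_\infty:=1+(hK_P+h^2K_I+K_D)B^\top(I-hA)^{-1}B\ge1 .
\]
By the quadratic form in Proposition~\ref{pro:old}, every solution of \eqref{mid} is small when $(e_k,\tilde\xi_k)$ is small. The implicit function theorem thus shows that the law is unique and smooth near the origin.

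Take $\delta$ so small that $\Phi$ has no eigenvalue at $-1$. For real $\lambda\le-1$ define
\begin{gather*}
e_\lambda:=\delta(\lambda I-\Phi)^{-1}\Psi B,\qquad z_\lambda:=(I-hA)^{-1}(e_\lambda+hB),\\
\varphi(\lambda):=1+\Big(K_P+hK_I\frac{\lambda+1}{\lambda-1}\Big)B^\top z_\lambda+\frac{K_D}hB^\top(z_\lambda-e_\lambda).
\end{gather*}
If $\varphi(\lambda)=0$, then $(v_k,e_k,\tilde\xi_k)=\lambda^k\big(1,\,e_\lambda,\,\delta B^\top z_\lambda/(\lambda-1)\big)$ solves the linearized loop. The function $\varphi$ is continuous and tends to $\varphi_\infty>0$ as $\lambda\to-\infty$. So $\varphi(-1)<0$ produces an eigenvalue below $-1$, and hence instability.

With $T(s):=\tanh(s)/s$ we have $e_{-1}=-hT(hA)B$. This gives
\begin{equation}\label{test}
\varphi(-1)=1+B^\top f(hA)B,\qquad f(s):=\frac{hK_P\,(1-T(s))+K_D\,(1-\tanh s)}{1-s}.
\end{equation}
Since $1-T(s)=s^2/3+O(s^4)$, the coefficient of $K_P$ in \eqref{test} is $\frac13h^3B^\top A^2B+O(h^4)$. It is negative for all small $\delta$.
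\end{proof}

\subsection{The buck-boost converter}

Consider the example of \cite{MOR}, with inductance $L$, capacitance $C$, load $r$ and source $V_{\rm in}$. Let $V^\star$ and $i^\star$ be the equilibrium voltage and current. Then
\[
A(v)=\begin{bmatrix}0&-\omega\\ \omega&-\varsigma\end{bmatrix},\quad \omega=\frac{1-u}{\sqrt{LC}},\quad \varsigma=\frac1{rC},\qquad
B=\begin{bmatrix}(V_{\rm in}+V^\star)/\sqrt L\\ -i^\star/\sqrt C\end{bmatrix}.
\]
At $u=u^\star$ we have $B^\top A^2B=-\omega^2|B|^2+\varsigma^2B_2^2$, so Proposition~\ref{pro:unst} applies whenever $\omega>\varsigma$. The data of \cite{MOR} are $V_{\rm in}=24$\,V, $V^\star=35$\,V, $L=1$\,mH, $C=330\,\mu$F and $r=60\,\Omega$. They give $\omega\approx708$, $\varsigma\approx50.5$ and $B\approx(1865.7,-78.9)^\top$.

The test \eqref{test} can also be evaluated at given gains. Take $K_P=K_I=0.1$ and $K_D=6\cdot10^{-4}$, the gains of the second simulation in \cite{MOR}, and $\delta=5\cdot10^{-3}$, the sampling time of the first. An eigenvalue of $hA$ is $s\approx-0.0631+1.7692\,\mathrm i$, where $f(s)\approx(-4.4+16.0\,\mathrm i)\cdot10^{-4}$. This gives $\varphi(-1)\approx-1.3\cdot10^3$, so the exactly sampled loop is unstable. There is no conflict with Proposition~\ref{pro:old} or with those simulations, which concern the midpoint model.

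For our designs, take $U=[0,u_{\max}]$ with $0<u^\star<u_{\max}<1$. Then $\omega$ ranges over a compact subset of $(0,\infty)$, and Assumption~\ref{as1} holds. The steady-state voltage $V_{\rm in}u/(1-u)$ has slope at least $V_{\rm in}$, so Assumption~\ref{as2} holds with $\mu=V_{\rm in}/\sqrt r$. Furthermore,
\[
P=\begin{bmatrix}1&-\alpha\\-\alpha&1\end{bmatrix}\quad\text{gives}\quad
A(v)^\top P+PA(v)=\begin{bmatrix}-2\alpha\omega&\alpha\varsigma\\ \alpha\varsigma&2\alpha\omega-2\varsigma\end{bmatrix},
\]
which is negative definite on $\cV$ for small $\alpha>0$. After scaling $P$, Proposition~\ref{pro:y2}(ii) applies. Both controllers therefore give global exponential stability for all gains and all sampling times, the second with a single value of $d$.

\subsection{The \'Cuk converter}

The ideal \'Cuk converter is
\begin{align*}
L_1\tfrac{d}{dt}i_1&=V_{\rm in}-(1-u)V_{C1}, & C_1\tfrac{d}{dt}V_{C1}&=(1-u)i_1-ui_2,\\
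L_2\tfrac{d}{dt}i_2&=uV_{C1}-V_{C2}, & C_2\tfrac{d}{dt}V_{C2}&=i_2-V_{C2}/r .
\end{align*}
Here $n=4$ and the matrix in \eqref{damp} has rank at most two, so Proposition~\ref{pro:old} asserts no convergence for any gains.

Let $U\subset(0,1)$ be a compact interval with $u^\star$ in its interior. For constant $u\in U$ and no source, $V_{C2}\equiv0$ forces $i_2$, $V_{C1}$ and $i_1$ to vanish in turn. By LaSalle's principle, Assumption~\ref{as1} holds. The steady-state load voltage is again $V_{\rm in}u/(1-u)$, so Assumption~\ref{as2} holds too. Propositions~\ref{pro:main}(iii) and \ref{pro:out}(i) give global exponential stability for all gains and every $\delta$, with $d$ chosen according to $\delta$ in the second case.

\section{Concluding Remarks and Future Research}\label{sec7}

Global stability of PID-PBC for all gains can be retained under exact sampling and convex input constraints, with a control law that needs only a projection. For the state-based design, global convergence is equivalent to stabilizability of the sampled linearization. Under Assumptions~\ref{as1} and \ref{as2}, output samples and one sufficiently large constant are enough for global exponential stability.

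The results concern the averaged model and assume that $x^\star$ and $g^\star$ are known. We have not tested the controllers experimentally, and the bound $d_0$ is sufficient but may be conservative. Natural next steps are to find the least admissible $d$ and to combine the designs with estimation of the load.

\end{document}
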